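# The Price of Data Locality: The Exact Communication Cost of Estimating a Mean Cumulative Function from Distributed Reliability Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the failure histories of a fleet of repairable systems are kept on $W$ workers, with $m$ systems on each. How many bits must the workers send before the Mean Cumulative Function (MCF) is known to within $\varepsilon$ at all ages? For large $m$ and sufficiently small $\varepsilon$ above the sampling error, we prove that the answer is
$$(1+o(1))\,\frac{\kappa\,(\ln m)^3}{\pi^2\ln 2\;m\,\varepsilon^2},$$
where $\kappa$ is an explicit variance constant. Four MapReduce rounds attain this cost for heterogeneous, censored fleets. No protocol does better, however many rounds it uses. Estimating the MCF on every node of every tree in $p$ covariates changes the power of the logarithm to exactly $2p+3$. The lower bounds rest on two facts: any conversation leaves a nearly Gaussian posterior, and the Gaussian probability of a symmetric convex set is log-concave in the precision matrix. The same method gives the exact uniform rate for locally private estimation of a distribution function in every dimension.

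**Key words:** *Recurrence Data, Mean Cumulative Function, Data Locality, Communication Complexity, Minimax Estimation, Log-Correlated Gaussian Field.*

## 1 Introduction

Large reliability data sets are often analyzed where they are stored. Each worker of a cluster summarizes its own records, and a driver combines the summaries. This saves communication only if the summaries are much shorter than the records. We determine how short they can be, starting from an example.

### 1.1 Motivating Example and Challenges

Liu and Pan (2019) study the failures of 8232 oil and gas wells. They identify data locality as a basic requirement of modern reliability analysis and design a random forest, RF-R, around it. At each candidate node, every worker computes the nonparametric MCF estimate of Nelson (1995), and the driver averages the curves.

A local estimate, however, has a jump at every local failure age. Sending it amounts to sending the failure ages themselves. Finding the true cost of locality raises four challenges.

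- (*Uniformity*) Engineers use the whole curve. The relevant error is a maximum over ages, and every time scale contributes to it.
- (*Interaction*) The driver may question the workers repeatedly and adapt to their answers. A lower bound has to cover every such strategy.
- (*Covariates*) A forest needs the MCF on many subpopulations that are not known in advance.
- (*Security*) Keeping a record in place protects it only if the messages reveal little about it.

### 1.2 Overview and Literature Review

We find the minimal communication for a uniformly accurate MCF, including its leading constant. We also find its exact order for all tree nodes simultaneously. To our knowledge, neither the constant nor the correct power of the logarithm was known, even without censoring or covariates.

For worst-case data, distributed sketches give all partial counts with about $\sqrt W/\varepsilon$ bits. This is optimal up to logarithms when $W\le\varepsilon^{-2}$ (Woodruff and Zhang, 2012; Huang and Yi, 2017). For random data, minimax theory under bit budgets has been developed for parametric models (Zhang et al., 2013; Braverman et al., 2016; Acharya et al., 2021, 2023) and smooth functions (Szabó and van Zanten, 2020; Cai and Wei, 2022). Oohama (1998) obtained exact constants for a Gaussian source under squared error.

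The closest lower bounds are those of Barnes et al. (2020) and Barnes and Özgür (2021), who control the trace of the Fisher information in the messages. We use their idea. Combined with a squared-error inequality, it leads only to $(\ln m)^2$ in our problem. A similar gap occurs under local privacy. There the upper bounds for range queries (Cormode et al., 2019; Edmonds et al., 2020) exceed the noninteractive lower bounds of Edmonds et al. by a logarithmic factor in the sample size.

We close these gaps in three steps.

1. The posterior after any interactive protocol is nearly Gaussian, in growing dimension. Steinberger (2024) proved a related fixed-dimensional expansion for sequential private protocols.
2. An inequality of Cordero-Erausquelin et al. (2004) implies that the best such posterior is translation invariant.
3. Its maximal error is bounded below by a multiscale second-moment argument of the kind described by Kistler (2015).

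The resulting powers of the logarithm also appear in the small-ball problem for the Brownian sheet (Talagrand, 1994; Bilyk et al., 2026), but we do not use those results. Our algorithm combines the square-root factorization used in private counting (Fichtenberger et al., 2023) with random-codebook quantization (see Gandikota et al., 2021).

Section 2 presents the algorithm and the main result. Section 3 treats covariates and privacy, Section 4 returns to the example, and Section 5 concludes. The proofs are in the Appendix.

## 2 Estimating the MCF under a Bit Budget

### 2.1 Overview

Ages are scaled to $[0,1]$. Fix $\rho>0$, $g_0\in(0,1]$ and $K_0\ge1$. A system is described as follows.

- Its attributes $X\in[0,1]^p$ have density at most $K_0$. The case $p=0$ means that there are no attributes.
- Its failure process $N$ has a predictable intensity bounded by $\rho$, in a filtration to which $X$ is known at age zero. The intensity may depend on attributes, sensors, unobserved heterogeneity and past repairs.
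- Its censoring age $C$ is independent of that filtration. The function $G(t)=\mathbb P(C\ge t)$ belongs to a fixed nonempty family $\mathcal C$ of $K_0$-Lipschitz survival functions on $[0,1]$ with $G(0)=1$ and $G(1)\ge g_0$.

We observe $X$, $\min(C,1)$ and the failures up to that age. There are $n=Wm$ independent, identically distributed systems, and worker $w$ holds a set $\mathfrak D_w$ of $m$ of them. Put
$$\mathrm{MCF}(t)=\mathbb EN(t),\qquad \kappa=\sup_{G\in\mathcal C}\int_0^1\frac{\rho\,dt}{G(t)},\qquad L=\ln m .$$
For Poisson fleets, $\kappa/n$ is the worst-case asymptotic variance of the pooled estimator at age 1.

A *protocol* has a public random seed $U$ and a public board. At each step, the seed and the board determine whether to stop and, if not, which worker writes the next bit. That bit is a function of the seed, the board and the worker's data. The estimate is computed from $U$ and the final board $\Pi$. Thus any number of rounds is allowed, and broadcasts by the driver are free.

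The *cost* of a protocol is its worst-case expected number of bits. For $p=0$, let $B^*(\varepsilon)$ be the infimum of the costs of protocols satisfying
$$\mathbb E\sup_{t\le1}\big|\widehat{\mathrm{MCF}}(t)-\mathrm{MCF}(t)\big|\le\varepsilon\tag{1}$$
under every law described above.

> **Algorithm 1: MCF estimation under a bit budget**
>
> **Data:** the sets $\mathfrak D_w$, an accuracy $\varepsilon$, a budget $B$ and a small fraction $\eta$.
>
> **Step 1.** Set aside $\lfloor\eta m\rfloor$ systems on each worker. Apply Algorithm 2, with budget $L^{5/2}/(m\varepsilon^2)$, to the unit masses at their censoring ages in $(0,1)$. Subtract the result from 1 and clip it to $[g_0,1]$ to obtain $\hat G$.
>
> **Step 2.** Represent each remaining system by the measure with mass $1/\hat G(t)$ at each of its observed failure ages $t$.
>
> **Step 3.** Apply Algorithm 2 to these measures with budget $B$, and return the result.

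### 2.2 Technical Details

Throughout, $c$ and $K$ denote positive constants independent of $m$, $W$ and $\varepsilon$. For a vector, $|\cdot|$ is the Euclidean norm, and for a set it is the volume.

Algorithm 2 estimates $F(z)=\mathbb E\,\xi((0,z])$, where each system supplies a random measure $\xi$ on $(0,1]^d$. We assume that $\xi$ consists of finitely many atoms of mass at most $K$, and that the number $\xi^\#(S)$ of atoms in any Borel set $S$ satisfies
$$\mathbb E\exp\xi^\#(S)\le1+K|S|.\tag{2}$$
Let $\tilde\xi$ be obtained by rounding each mass, at random and without bias, to an adjacent integer. Define
$$J'=\lceil\log_2(L/\varepsilon)\rceil,\quad J=\min\{J',\lceil\log_2(mL^6)\rceil\},\quad T=2^J,\quad W'=\Big\lceil\frac{\min(n\varepsilon^2,L)}{m\varepsilon^2}\Big\rceil\le W.$$
Let $h(\xi)$ be the histogram of $\xi$ on the regular grid with $T^d$ cells, and let $h_w$ be its average over worker $w$.

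Let $R_1$ be the $T\times T$ lower triangular Toeplitz matrix with entries $r_j=\binom{2j}{j}4^{-j}$. Since $\sum_j r_jx^j=(1-x)^{-1/2}$, the matrix $R_1^2$ takes partial sums. Put $R=R_1^{\otimes d}$, so that $R^2$ turns a histogram into its cumulative function. As $r_j\le(\pi j)^{-1/2}$ for $j\ge1$, every row and column of $R$ has squared norm at most $\Lambda^d$, where
$$\Lambda=1+\frac{1+\ln T}{\pi}\le(1+o(1))\frac L\pi.\tag{3}$$
Finally, let $\gamma_m$ be the expected maximum of $m$ independent standard normal variables, so that $\gamma_m^2\sim2L$.

> **Algorithm 2: Cumulative function of a distributed random measure**
>
> **Step 1 (Pilot).** The first $\min(W',\lceil L\rceil)$ workers send the nonzero entries of the total histogram of their measures $\tilde\xi$. Let $h_0$ be the resulting average per system. If $W'\le L$, estimate $F$ on the grid by $R^2h_0$ and go to Step 4.
>
> **Step 2 (Map phase).** Each worker $w\le W'$ does the following.
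>
> **2.1.** Compute $v_w=R(h_w-h_0)$. Round $|v_w|$ up to a multiple $a_w$ of $m^{-1/2}$, and send $a_w\sqrt m$ in unary.
>
> **2.2.** Append one coordinate to $v_w$ so that its length becomes $a_w$.
>
> **2.3.** Take $b=\lceil B/(W'\log_2m)\rceil$ independent public lists, each of $m$ standard Gaussian vectors. From each list, send the index of the vector with the largest inner product with the extended $v_w$.
>
> **Step 3 (Reduce phase).** Let $\hat v_w$ be $a_w/\gamma_m$ times the average of the $b$ selected vectors, with the last coordinate removed. Estimate $F$ on the grid by $R^2h_0+R\sum_w\hat v_w/W'$.
>
> **Step 4 (Fine scales).** Write $z^{(j)}$ for $z$ rounded down to the grid of mesh $2^{-j}$. For $J<j\le J'$, let $n_j=\lceil j^52^{-j}\varepsilon^{-2}+j^3\varepsilon^{-1}\rceil$ systems report $\tilde\xi$ at that resolution. Estimate $F(z^{(j)})-F(z^{(j-1)})$ by the sample mean. Add these increments to the estimate of $F(z^{(J)})$ to obtain $\hat F(z)$.

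The messages of Step 4 can accompany the pilot. Algorithm 2 therefore takes two rounds, and Algorithm 1 takes four.

### 2.3 Theoretical Results

The following proposition is the main result.

**Proposition 1 (communication cost of the MCF).** *Let $p=0$, and let $m\to\infty$, $\varepsilon\to0$ and $n\varepsilon^2\to\infty$. Put*
$$B_0=\frac{\kappa\,(\ln m)^3}{\pi^2\ln2\;m\,\varepsilon^2}.$$
*Then*
$$c\Big(B_0+\frac1\varepsilon\Big)\le B^*(\varepsilon)\le(1+o(1))B_0+\frac{K\ln^5(m/\varepsilon)}{\varepsilon}.\tag{4}$$
*If in addition $\varepsilon\le m^{-7}$, then*
$$B^*(\varepsilon)=(1+o(1))B_0.\tag{5}$$
*The upper bounds are attained by Algorithm 1.*

The term $1/\varepsilon$ is the number of bits needed merely to write down the curve. The term $B_0$ is the price of keeping the data apart. By (4), it gives the exact order whenever $\varepsilon\le m^{-1-\delta}$ for a fixed $\delta>0$.

Each of the three logarithms has a meaning. The budget is shared among about $L$ time scales, the variances of these scales add, and the largest error is about $\sqrt{2L}$ standard deviations. Proposition 1 shows that adaptive questioning removes none of these factors and, in the range of (5), does not even improve the constant.

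## 3 Extensions to Tree Nodes and Private Workers

A tree node is an axis-parallel box $A\subset[0,1]^p$, with $\mathrm{MCF}(t;A)=\mathbb E[N(t)\mid X\in A]$. For $p\ge1$, define $B^*(\varepsilon)$ by replacing the loss in (1) with
$$\sup_{A,\,t}\ \mathbb P(X\in A)\,\big|\widehat{\mathrm{MCF}}(t;A)-\mathrm{MCF}(t;A)\big|.\tag{6}$$

**Proposition 2 (all nodes of all trees).** *Fix $p\ge1$ and $\delta>0$. If $m\to\infty$, $n\varepsilon^2\to\infty$ and $\varepsilon\le m^{-1-\delta}$, then*
$$c\,\frac{(\ln m)^{2p+3}}{m\varepsilon^2}\le B^*(\varepsilon)\le K\,\frac{(\ln m)^{2p+3}}{m\varepsilon^2}.$$
*Four rounds suffice for the upper bound.*

For the security question, let each of $n$ workers hold one point of $[0,1]^d$, such as the attributes and lifetime of one system. The points are independent with a common density bounded by 2, and workers may use private coins. A protocol is *$\alpha$-private* if, for every seed, changing one worker's point changes the probability of each final board by a factor of at most $e^\alpha$. Workers may speak any number of times.

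**Proposition 3 (local privacy).** *Fix $d\ge1$ and $\alpha\in(0,1]$. For large $n$, the minimax expected uniform error in estimating the distribution function by an $\alpha$-private protocol is of order*
$$\frac{(\ln n)^{d+1/2}}{\alpha\sqrt n},$$
*with constants depending only on $d$. One round with one bit per worker attains this order.*

## 4 The Motivating Example Revisited

Suppose that the driver wants the accuracy of the pooled data, $\varepsilon=K/\sqrt n$ for a large constant $K$. The order bounds above hold along every admissible sequence, so they hold as soon as $m$, $1/\varepsilon$ and $n\varepsilon^2$ exceed a fixed constant.

When $W\ge m^{1+\delta}$, the step functions of RF-R list on the order of $m$ failure ages per worker. A worst-case sketch needs about $\sqrt m$ bits per worker. Proposition 1 shows that order $(\ln m)^3$ bits per worker, on average, are necessary and sufficient. When $W\le m$, the total cost is $\sqrt n$ up to logarithms, which is the length of the answer itself.

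Liu and Pan retain two geographic attributes in their final model. For $p=2$ and $W\ge m^{1+\delta}$, Proposition 2 gives order $(\ln m)^7$ bits per worker. After this one exchange, the driver can evaluate their $L^2$ splitting criterion for any pair of daughter nodes $A^-,A^+$. The error from its population value is at most the loss (6) times $1/\mathbb P(X\in A^-)+1/\mathbb P(X\in A^+)$. These comparisons are asymptotic and are not numerical predictions for a fleet of 8232 wells.

## 5 Conclusions

The communication needed for a uniformly accurate MCF has been determined with its leading constant, and its order has been determined for all tree nodes in any fixed dimension. The hardest fleets are already Poisson, so heterogeneity between systems, imperfect repair and an unknown censoring law add nothing to the leading term.

Some questions remain. We prove the constant in (5) only for $\varepsilon\le m^{-7}$, and have not tried to optimize this exponent. The constant for $p\ge1$ and the logarithmic factor on the $1/\varepsilon$ term are not determined. All results assume that the workers sample from the same population.

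## Appendix: Proof of Propositions 1, 2 and 3

We use three standard facts about centered Gaussian vectors.

- *Anderson's inequality.* The probability of a symmetric convex set does not increase when the vector is shifted or independent noise is added.
- *Concentration.* If all variances are at most $s^2$, the maximum is sub-Gaussian about its mean with variance proxy $s^2$.
- *Sudakov's inequality.* The expected maximum of $k$ variables with variance $s^2$ and correlations at most $1/2$ is at least $cs\sqrt{\ln k}$.

For the last two, and for the maximal inequalities used below, see Boucheron et al. (2013).

### A.1 The upper bounds

**Lemma 1.** *Let $m\to\infty$, $\varepsilon\to0$ and $n\varepsilon^2\to\infty$, and put $\tau^2=\mathbb E|Rh(\xi)|^2$. Uniformly over laws satisfying (2), we have $\tau\le KL^{d/2}$, and Algorithm 2 satisfies*
$$\mathbb E\sup_z|\hat F-F|\le\big(\tau+o(L^{d/2})\big)\Big(\frac{d\,L^{d+1}}{\pi^d\ln2\;mB}\Big)^{1/2}+o(\varepsilon),\tag{7}$$
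$$\sup_z\mathbb E|\hat F-F|\le KL^d(mB)^{-1/2}+o(\varepsilon).\tag{8}$$
*Its cost is at most*
$$(1+o(1))B+K\Big(\frac{L^{d+1}}{m\varepsilon^2}+L^2\min\{m,(L/\varepsilon)^d\}+\frac{\ln^5(m/\varepsilon)}\varepsilon\Big).\tag{9}$$

*Proof. Sampling error.* There are at most $(2^j+1)^d$ sets $S=(0,z^{(j)}]\setminus(0,z^{(j-1)}]$, each of volume at most $d2^{-j}$. For $j=0$, the subtracted box is empty. By (2), the $q$th moments of $\xi(S)$ and $\tilde\xi(S)$ are at most $q!K^q2^{-j}$. Bernstein's maximal inequality bounds the expected largest error of their sample means over $k$ systems by
$$K\Big(\sqrt{(j+1)2^{-j}/k}+(j+1)/k\Big).\tag{10}$$
Take $k=mW'$ and sum over $j\le J=O(L)$. The pooled cumulative histogram of the first $W'$ workers, rounded or not, has expected maximal error $O((mW')^{-1/2})=o(\varepsilon)$ on the grid.

Step 4 sends messages only if $J<J'$. In that case $J\asymp L$ and $J'=O(\ln(1/\varepsilon))$, so eventually $n_j\le3\varepsilon^{-2}\le n$. With $k=n_j$, (10) is $O(\varepsilon/j^2)$, and these errors sum to $O(\varepsilon/L)$. The remainder $F(z)-F(z^{(J')})$ is always $O(\varepsilon/L)$.

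*Coding error.* Suppose that $W'>L$, since otherwise there is none. By the column bound, $|Rh(\xi)|$ is at most $\Lambda^{d/2}$ times the total mass, and the same holds for $\tilde\xi$. Hence $\tau\le KL^{d/2}$ and
$$\mathbb E|R(h_0-\mathbb Eh_0)|^2\le KL^d/(Lm).$$
Minkowski's inequality now gives
$$(\mathbb Ea_w^2)^{1/2}\le\big(\tau+o(L^{d/2})\big)/\sqrt m.\tag{11}$$

Condition on the data and the pilot. If $a_w=0$, then $\hat v_w=v_w=0$. Otherwise let $e$ be the direction of the extended $v_w$. A selected vector equals $e$ times the maximum of $m$ standard normal variables, plus an independent standard Gaussian vector orthogonal to $e$. Its mean is $\gamma_me$, and its centered projection on any unit vector has variance proxy 1.

Thus each coordinate of $R\sum_w(\hat v_w-v_w)/W'$ is centered and sub-Gaussian with variance proxy
$$\frac{\Lambda^d}{W'b\gamma_m^2}\cdot\frac1{W'}\sum_wa_w^2 .$$
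Here $W'b\gamma_m^2\ge(2\ln2-o(1))B$. Together with (3) and (11), this proves (8). Taking the maximum over the grid costs a factor $\sqrt{2\ln(2T^d)}\le(1+o(1))\sqrt{2dL}$, which proves (7).

*Cost.* The indices take $W'b\lceil\log_2m\rceil\le(1+o(1))B+KW'L$ bits. By (11), the lengths take $O(W'L^{d/2})$ bits on average. These messages are sent only when $W'>L$, and then $W'\le2L/(m\varepsilon^2)$. Each pilot worker sends $O(L\min\{m,T^d\})$ bits on average. Step 4 takes
$$O\Big(\sum_{J<j\le J'}jn_j\Big)=O\big(1/(m\varepsilon^2)+J'^5/\varepsilon\big)$$
bits on average. These terms add up to (9). ∎

**Upper bound in Proposition 1.** The censoring measures satisfy (2) because $G$ is Lipschitz. By (8), Step 1 of Algorithm 1 gives $\mathbb E\int|\hat G-G|=o(\varepsilon)$. Its cost is $o(B_0)+O(\varepsilon^{-1}\ln^5(m/\varepsilon))$.

Condition on $\hat G$, which is independent of the remaining systems. The exponential supermartingale of $N$ gives $\mathbb Ee^{N(S)}\le e^{(e-1)\rho|S|}$, so the measures of Step 2 satisfy (2). Their mean cumulative function differs from the MCF by at most $(\rho/g_0)\int|\hat G-G|$.

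Split $h(\xi)$ into its martingale part and its compensator. The martingale coordinates are uncorrelated, with total variance at most $\hat\kappa=\rho\int G/\hat G^2$. The compensator coordinates lie in $[0,\rho/(g_0T)]$. Since the row sums of $R_1$ are at most $3\sqrt T$, we get
$$\tau\le\sqrt{\Lambda\hat\kappa}+3\rho/g_0,\qquad \mathbb E\hat\kappa\le\kappa+o(1).$$
By (7) and Jensen's inequality, the risk is at most
$$(1+o(1))\Big(\frac{\kappa L^3}{\pi^2\ln2\,(1-\eta)mB}\Big)^{1/2}+o(\varepsilon).$$
For $B=(1-\eta)^{-2}B_0$, this is eventually below $\varepsilon$. As $\eta$ is arbitrary, (9) gives the upper bound in (4), and hence in (5).

**Upper bound in Proposition 2.** Place the atoms of Step 2 at $(X,t)$, so that $d=p+1$. Condition (2) follows by conditioning on $X$ and using its bounded density. Also run Algorithm 2 on the unit masses at $X$.

Take $B=KL^{2p+3}/(m\varepsilon^2)$ with $K$ large. Lemma 1 and inclusion–exclusion give estimates of
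$$P(A)=\mathbb P(X\in A),\qquad F(A,t)=P(A)\,\mathrm{MCF}(t;A)$$
whose expected uniform errors are arbitrarily small multiples of $\varepsilon$. Return $\hat F/\hat P$ clipped to $[0,\rho]$, or zero if $\hat P\le0$. The loss (6) is at most $\sup|\hat F-F|+2\rho\sup|\hat P-P|$. Since $\varepsilon\le m^{-1-\delta}$, the additional terms in (9) are $o(B)$.

### A.2 Every protocol leaves a Gaussian posterior

Fix $G\in\mathcal C$ and $\rho_0\in(0,\rho)$, and put $\kappa_0=\rho_0\int dt/G$. Let $X$ be uniform and $d=p+1$. From now on $T$ is an odd integer, $D=T^d$ and $\ell=\ln T$. We assume, for a fixed $\eta>0$, that
$$m^\eta\le D\le m^{1-\eta},\qquad B\ge D^{13}.\tag{12}$$

Divide each attribute axis into $T$ equal intervals. Divide the age axis into $T$ intervals with equal values of $\int dt/G$. Call the resulting cells $I_j$, for $j\in\{1,\dots,T\}^d$. Given $X=x$, let the failures be Poisson with intensity
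$$\lambda_\theta=\rho_0(1+f_\theta),\qquad f_\theta(x,t)=\sqrt{D/\kappa_0}\sum_j\theta_j\frac{\mathbf 1_{I_j}(x,t)}{G(t)}.$$
The normalization gives
$$\iint\rho_0Gf_\theta^2=|\theta|^2,\qquad \iint_{I_j}\rho_0f_\theta=\sqrt{\kappa_0/D}\;\theta_j.\tag{13}$$

Let $V$ be the space of arrays $\theta$ whose sum along every axis-parallel line is zero. Put
$$\sigma^2=\frac{DL}{mB},\qquad r=\sigma DL^2,\qquad \zeta=r\sqrt{mD}=\frac{D^2L^{5/2}}{\sqrt B},\qquad W_0=\lceil BL\rceil.$$
By (12),
$$W_0\zeta^3\to0,\qquad \sqrt{W_0D}\,\zeta^2\to0.\tag{14}$$
Give $\theta$ the prior $N(0,\sigma^2I)$ on $V$, conditioned on $|\theta|\le r$. On this ball $\|f_\theta\|_\infty\le K\zeta/\sqrt m\to0$, so all these fleets eventually belong to our model.

**Lemma 2.** *Take any protocol of cost at most $B$, and stop it after $W_0$ bits. There is a random Gaussian law on $V$, with precision matrix $M$, whose total variation distance from the posterior tends to zero in probability, and*
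$$\mathbb E\operatorname{tr}M\le(2\ln2+o(1))\,mB.$$
*This Gaussian law may depend on $\theta$ as well as on $(\Pi,U)$.*

*Proof.* Given $U$, the event that a particular board is written is a product of events concerning single workers. This has two consequences. First, since the workers are identically distributed, we may relabel them in order of first speaking without changing the law of the board. We can thus assume that there are exactly $W_0$ workers, some possibly silent. Second, for fixed $\theta$ the workers remain independent given $\mathcal F=\sigma(\Pi,U)$.

Fix the true $\theta$. For $u\in\mathbb R^D$ let $\psi_u=f_u/(1+f_\theta)$. Define the score $S_w\in\mathbb R^D$ and its conditional mean by
$$\langle u,S_w\rangle=\frac1{\sqrt m}\sum_{i\in\mathfrak D_w}\int_0^{C_i\wedge1}\psi_u(X_i,t)\{dN_i(t)-\lambda_\theta(X_i,t)\,dt\},\qquad s_w=\mathbb E_\theta[S_w\mid\mathcal F].$$
The estimates in Steps 1 and 2 are uniform in $\theta$ and in the protocol.

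*Step 1: information per bit.* Let $A=(m/D)^{1/4}$ and $\|u\|_\infty\le A$. Then $g=\psi_u/\sqrt m$ tends to zero uniformly. Given $(X,C)$, one system contributes
$$\exp\int_0^{C\wedge1}(e^g-1-g)\lambda_\theta\,dt$$
to the moment generating function of $\langle u,S_w\rangle$. The exponent is uniformly $o(1)$. By (13), the expectation of this factor is $1+(\frac12+o(1))|u|^2/m$. Hence
$$\ln\mathbb E_\theta e^{\langle u,S_w\rangle}\le(\tfrac12+o(1))|u|^2.\tag{15}$$
In particular, $\mathbb E_\theta e^{|S_{wj}|}\le K$ for every $j$.

Apply the variational formula for relative entropy to the law of $\mathfrak D_w$ given $\mathcal F$, using $u_j=s_{wj}\mathbf 1\{|s_{wj}|\le A\}$. Since $\langle u,s_w\rangle=|u|^2$, its divergence from the unconditional law is at least $(\frac12-o(1))|u|^2$. By Jensen's inequality $\mathbb E_\theta e^{|s_{wj}|}\le K$, so the omitted coordinates contribute at most $KDe^{-A/2}=o(1/L)$ to $\mathbb E_\theta|s_w|^2$.

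The workers are independent, and the possible boards form a prefix-free set for each seed. With information measured in nats, it follows that
$$\sum_wI(\mathfrak D_w;\Pi\mid U)\le H(\Pi\mid U)\le B\ln2.$$
Therefore
$$\mathbb E_\theta\sum_w|s_w|^2\le(2\ln2+o(1))B.\tag{16}$$

*Step 2: the log-likelihood of the board is quadratic.* Let $|\Delta|\le2r$, and let $\mathcal L_w(\Delta)$ be the likelihood ratio of $\theta+\Delta$ to $\theta$ for worker $w$. Put
$$Y_w=\sqrt m\langle\Delta,S_w\rangle,\qquad Z_w=1+|S_w|/\sqrt D+k_w/m,$$
where $k_w$ is the worker's number of observed failures. For $q\ge2$,
$$\mathbb E_\theta(|S_w|/\sqrt D)^q\le\max_j\mathbb E_\theta|S_{wj}|^q\le Kq!.$$
Also, $k_w$ is dominated by a Poisson variable of mean $\rho m$. Hence $\mathbb E_\theta e^{cZ_w}\le K$.

We have $|Y_w|\le2\zeta Z_w$ and $\|\psi_\Delta\|_\infty\le K\zeta/\sqrt m$. With sums taken over the worker's failures, the Poisson likelihood gives
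$$\ln\mathcal L_w=Y_w-\tfrac12\sum\psi_\Delta^2+O(\zeta^3Z_w).$$
Exponentiating, we obtain uniformly in $\Delta$
$$\mathcal L_w=1+Y_w+Q_w+O\big(\zeta^3Z_w^3e^{K\zeta Z_w}\big),\qquad Q_w=\tfrac12\Big(Y_w^2-\sum\psi_\Delta^2\Big).$$

The $Q_w$ are independent quadratic forms in $\Delta$. They have mean zero by the martingale isometry, and they are bounded by $K\zeta^2Z_w^2$ on the ball. The Frobenius norm of a $D\times D$ matrix lies between its operator norm and $\sqrt D$ times that norm. Consequently
$$\mathbb E_\theta\sup_\Delta\Big|\sum_wQ_w\Big|\le K\sqrt{W_0D}\,\zeta^2\to0.\tag{17}$$

Let $z_w=\mathbb E_\theta[Z_w^3e^{K\zeta Z_w}\mid\mathcal F]$. Then $\mathbb E_\theta\sum_w\zeta^3z_w^3\le KW_0\zeta^3\to0$, so $\max_w\zeta z_w\to0$ in probability. When this maximum is small,
$$\ln\mathbb E_\theta[\mathcal L_w\mid\mathcal F]=\sqrt m\langle\Delta,s_w\rangle-\frac m2\langle\Delta,s_w\rangle^2+\mathbb E_\theta[Q_w\mid\mathcal F]+O(\zeta^3z_w^3).$$
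By conditional independence, the likelihood ratio of the board is $\prod_w\mathbb E_\theta[\mathcal L_w\mid\mathcal F]$. By (14) and (17), its logarithm equals
$$\sqrt m\Big\langle\Delta,\sum_ws_w\Big\rangle-\frac m2\sum_w\langle\Delta,s_w\rangle^2+o_P(1),\tag{18}$$
uniformly over $|\Delta|\le2r$.

*Step 3: the posterior.* Replace each $s_w$ by its projection on $V$. By (18), the posterior density is within a uniform factor $e^{o_P(1)}$ of the density of $N(\bar\theta,M^{-1})$ conditioned on the ball of radius $r$, where
$$M=\sigma^{-2}I+m\sum_ws_ws_w^\top,\qquad \bar\theta=\theta+M^{-1}\Big(\sqrt m\sum_ws_w-\sigma^{-2}\theta\Big).$$
Now $M^{-1}\preceq\sigma^2I$, and $\mathbb E_\theta|\sum s_w|^2\le\mathbb E_\theta|\sum S_w|^2\le KW_0D$. Under the prior, $|\theta|=O_P(\sigma\sqrt D)$. Thus
$$|\bar\theta|\le2|\theta|+\sigma^2\sqrt m\,\Big|\sum_w s_w\Big|=O_P(\sigma DL)=o_P(r).$$
Also $\operatorname{tr}M^{-1}\le\sigma^2D=o(r^2)$. The ball therefore has Gaussian probability $1-o_P(1)$, and the conditioning can be dropped. Finally, $D\sigma^{-2}=mB/L$, so (16) gives the trace bound. ∎

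### A.3 Concavity in the precision matrix

**Lemma 3.** *Let $\mathcal K$ be an origin-symmetric convex body. Then*
$$\Phi(M)=\ln\mathbb P\{N(0,M^{-1})\in\mathcal K\}$$
*is concave on the positive definite matrices.*

*Proof.* Let $\mu$ be the standard Gaussian law conditioned on $\mathcal K$. We use two published inequalities. The covariance matrix of $\mu$ is at most $I$ (Brascamp and Lieb, 1976). If $f$ is smooth and $\int\nabla f\,d\mu=0$, then
$$\operatorname{Var}_\mu f\le\tfrac12\int|\nabla f|^2d\mu$$
(Cordero-Erausquelin et al., 2004).

Up to an additive constant,
$$\Phi(M)=\tfrac12\ln\det M+\ln\int_{\mathcal K}e^{-x^\top Mx/2}dx.$$
A linear change of variables reduces the claim to checking the second derivative at $M=I$. In a symmetric direction $H$, this derivative is
$$-\tfrac12\operatorname{tr}H^2+\tfrac14\operatorname{Var}_\mu(x^\top Hx).$$
The gradient $2Hx$ has mean zero by symmetry. Hence the variance is at most $2\int|Hx|^2d\mu\le2\operatorname{tr}H^2$, and the second derivative is nonpositive. ∎

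### A.4 Partial sums of a Gaussian array

For $\theta\in V$ put $\Theta_i=D^{-1/2}\sum_{j\le i}\theta_j$, where $j\le i$ is meant coordinatewise.

**Lemma 4.** *There are constants $c_d>0$, with $c_1=\sqrt2/\pi$, such that the following holds for every $c<c_d$. If $\theta$ is Gaussian on $V$ with precision matrix $M$, then*
$$\mathbb P\Big\{\max_i|\Theta_i-y_i|\le\frac{c\,\ell^{d+1/2}}{\sqrt{\operatorname{tr}M}}\Big\}\to0\qquad(T\to\infty),$$
*uniformly in the mean, in $M$ and in the array $y$.*

*Proof.* By scaling and Anderson's inequality, assume that $\operatorname{tr}M=1$ and that the mean and $y$ are zero.

*Reduction to a stationary field.* Since $\theta\in V$, the array $\Theta$ is periodic and can be viewed on $\mathbb Z_T^d$. Subtract its average along each axis in turn, and call the result $\Gamma$. This is the unique element of $V$ whose mixed backward difference is $D^{-1/2}\theta$. The map $\theta\mapsto\Gamma$ therefore commutes with cyclic shifts. Define
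$$\|\theta\|=\tfrac12(\max\Gamma-\min\Gamma)\quad(d=1),\qquad \|\theta\|=2^{-d}\max|\Gamma|\quad(d\ge2).$$
This is a shift-invariant norm on $V$, and $\|\theta\|\le\max|\Theta|$.

By Lemma 3, averaging $M$ over all cyclic shifts can only increase $\mathbb P\{\|\theta\|\le x\}$, and it preserves the trace. We may thus assume that $M$ is diagonal in the Fourier basis. Its eigenvalues $\mu_k=\mu_{-k}$ are indexed by the $k$ with $0<|k_l|<T/2$ for all $l$, and they sum to one.

Write $[k]=\prod_l|k_l|$. The field $\Gamma$ now has covariance $\sum_kv_k\cos(2\pi k\cdot h/T)$ at lag $h$, where
$$v_k=\mu_k^{-1}\prod_l\{2T\sin(\pi k_l/T)\}^{-2}\ge\frac1{(2\pi)^{2d}[k]^2\mu_k}.$$

*Regularizing the spectrum.* Choose a symmetric set $\mathcal B$ of frequencies and a fixed $\beta\in(0,1]$. Put
$$H=\sum_{k\in\mathcal B}\frac1{[k]}=O(\ell^d),\qquad \mu_k'=\mu_k+\frac\beta{H[k]}.$$
By Anderson's inequality, we may lower $v_k$ to $1/\{(2\pi)^{2d}[k]^2\mu'_k\}$ on $\mathcal B$ and to zero elsewhere. Then
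$$\sum_{\mathcal B}\mu'_k\le1+\beta,\qquad v_k\le\frac H{\beta[k]},\qquad\operatorname{Var}\Gamma_i\le\frac{H^2}\beta.\tag{19}$$
By concentration, $\max\Gamma$ and $-\min\Gamma$ lie within $O_P(\ell^d)$ of their common mean. It remains to bound $\mathbb E\max\Gamma$ from below.

For a symmetric subset $\mathcal B'\subset\mathcal B$, consider the part of $\Gamma$ with frequencies in $\mathcal B'$. Let $v(\mathcal B')$ be its variance and $\varrho$ its correlation function. The Cauchy–Schwarz inequality and Parseval's identity give
$$v(\mathcal B')\ge\frac{\big(\sum_{\mathcal B'}1/[k]\big)^2}{(2\pi)^{2d}\sum_{\mathcal B'}\mu'_k},\qquad \frac1D\sum_h\varrho(h)^2\le\frac{\max_{\mathcal B'}v_k}{v(\mathcal B')}.\tag{20}$$

*The case $d\ge2$.* Take $\beta=1$ and $\mathcal B=\{k:|k_l|\ge\sqrt T\text{ for all }l\}$, so that $H\asymp\ell^d$. By (19) and (20), the variance is of order $\ell^{2d}$. Moreover, the correlation exceeds $1/2$ on at most a fraction $KT^{-1/2}$ of the lags. Choosing points greedily gives at least $\sqrt T/K$ points with pairwise correlations at most $1/2$. Sudakov's inequality then bounds $\mathbb E\max\Gamma$ below by a constant times $\ell^{d+1/2}$.

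*The case $d=1$.* Let $\mathcal B$ contain all frequencies. Fix an integer $\nu\ge2$, and divide $\mathcal B$ into the blocks
$$\mathcal B_s=\{k:(T/2)^{(s-1)/\nu}\le|k|<(T/2)^{s/\nu}\},\qquad s=1,\dots,\nu.$$
This writes $\Gamma$ as a sum of independent fields $\Gamma^{(s)}$. Each block has $\sum1/|k|=(2+o(1))\ell/\nu$. Put $a=\sqrt{2\ell/\nu}$. By (19), (20) and the convexity of $x^{-1/2}$,
$$x_*:=a\sum_s\sqrt{v(\mathcal B_s)}\ge(1-o(1))\frac{\sqrt2\,\ell^{3/2}}{\pi\sqrt{1+\beta}}.\tag{21}$$
Let $E_i$ be the event that $\Gamma^{(s)}_i\ge a\sqrt{v(\mathcal B_s)}$ for every $s$. Each of these $\nu$ independent conditions has probability $T^{-1/\nu+o(1)}$, and $E_i$ implies $\Gamma_i\ge x_*$.

For a lag $h$, let $s(h)$ be the last block whose correlation at $h$ exceeds $1/\nu$, with $s(h)=0$ if there is none. By (19) and (20), the fraction of lags with $s(h)=s\ge1$ is $O(T^{-(s-1)/\nu})$.

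For a block after $s(h)$, consider the sum of its two standardized values at $0$ and $h$. The Gaussian tail bound shows that both conditions hold with probability at most
$$e^{-a^2/(1+1/\nu)}\le T^{-2/\nu+2/\nu^2}.$$
For the other blocks, bound the joint probability by that of one condition. This gives
$$\frac{\mathbb P(E_0\cap E_h)}{\mathbb P(E_0)^2}\le T^{(s(h)+2)/\nu+o(1)}.$$
The average of this ratio over $h$ is at most $T^{3/\nu+o(1)}$. The second-moment inequality therefore yields
$$\mathbb P\{\max\Gamma\ge x_*\}\ge T^{-3/\nu-o(1)}.$$
Comparing this with Gaussian concentration and the variance bound in (19), we find that for large $T$
$$\mathbb E\max\Gamma\ge x_*-K\ell^{3/2}/\sqrt{\beta\nu},$$
with $K$ absolute. Choose $\beta$ small and then $\nu$ large. By (21), the coefficient of $\ell^{3/2}$ can be made arbitrarily close to $\sqrt2/\pi$. ∎

### A.5 The lower bounds in Propositions 1 and 2

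Assume (12), and take any protocol of cost at most $B$. By (13), its loss is at least $\sqrt{\kappa_0}\max_i|\Theta_i-y_i|$, where $y$ is determined by the board and the seed.

By Markov's inequality, the protocol finishes within $W_0$ bits with probability at least $1-1/L$. By Lemma 2, there is an event $\mathcal E$ of probability $1-o(1)$ on which it so finishes and the posterior is within $o(1)$ of the Gaussian law in total variation. On $\mathcal E$, Lemma 4 shows that the posterior expected loss is at least
$$(c_d-o(1))\sqrt{\kappa_0}\,\ell^{d+1/2}(\operatorname{tr}M)^{-1/2}.$$
This inequality holds pointwise on $\mathcal E$, so the dependence of $M$ on $\theta$ causes no difficulty. Hölder's inequality gives
$$\mathbb E\big[\mathbf 1_{\mathcal E}(\operatorname{tr}M)^{-1/2}\big]\ge\mathbb P(\mathcal E)^{3/2}(\mathbb E\operatorname{tr}M)^{-1/2}.$$
The Bayes risk, and hence the worst-case risk, is therefore at least
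$$(c_d-o(1))\Big(\frac{\kappa_0\,\ell^{2d+1}}{2\ln2\;mB}\Big)^{1/2}.\tag{22}$$

*The constant.* Let $p=0$ and $\varepsilon\le m^{-7}$. Take $B=aB_0$ for a fixed $a\in(0,1)$, and let $T$ be the largest odd integer not exceeding $m^{1-\eta}$. Eventually $B\ge m^{13}$, so (12) holds for small $\eta$. Since $c_1^2=2/\pi^2$, the bound (22) equals
$$(1-o(1))\,\varepsilon\Big(\frac{\kappa_0(1-\eta)^3}{a\kappa}\Big)^{1/2}.$$
This exceeds $\varepsilon$ if $\eta$ is small and $\rho_0$ and $G$ are chosen so that $\kappa_0$ is close to $\kappa$. This proves (5).

*The order.* For any $p$, let $\varepsilon\le m^{-9/10}$. Take $B=aL^{2d+1}/(m\varepsilon^2)$ and $D\asymp m^{1/20}$. Then (12) holds and $\ell\asymp L$, so (22) exceeds $\varepsilon$ for a small constant $a$. Since $2d+1=2p+3$, Proposition 2 follows. For $p=0$ we obtain $B^*\ge cB_0$ in this range.

If $\varepsilon>m^{-9/10}$, then $B_0=o(1/\varepsilon)$. To finish (4), it is thus enough to show that $B^*\ge c/\varepsilon$ always holds.

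Divide $[0,1]$ into $k=\lfloor\rho/(16\varepsilon)\rfloor$ equal intervals. On each, let the intensity be $\rho$ on one half and zero on the other. The resulting $2^k$ MCFs are at uniform distance at least $8\varepsilon$ from one another. By Markov's inequality, a protocol satisfying (1) identifies the true one with probability at least $3/4$. Fano's inequality then forces its cost to be at least $3k/4-1$. ∎

### A.6 Proof of Proposition 3

*Lower bound.* Repeat A.2 with $m=1$, $B=W_0=n$ and $L=\ln n$. Take $D\asymp n^{1/14}$, so that (14) holds. Use equal cells and the densities $1+f_\theta$, where $f_\theta=\sqrt D\sum_j\theta_j\mathbf 1_{I_j}$ and $\theta\in V$.

Define $S_w\in V$ by letting $\langle u,S_w\rangle$ be the value of $\psi_u$ at the worker's point. For $u\in V$, this variable has mean zero and variance at most $2|u|^2$.

Even with private coins, the probability of a board given the data and the seed is a product of one factor per worker. The workers are therefore still independent given $\mathcal F$. Now $\mathcal L_w=1+Y_w$ exactly, with $|Y_w|\le K\zeta$. Thus (18) follows from $n\zeta^3\to0$, and Step 3 applies unchanged.

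By privacy, each worker's factor varies by a ratio of at most $e^\alpha$. The law of its point given $\mathcal F$ hence has a density in $[e^{-\alpha},e^\alpha]$ relative to its unconditional law. The Cauchy–Schwarz inequality gives $|s_w|^2\le2(e^\alpha-1)^2$, which replaces Step 1. Consequently $\operatorname{tr}M\le K\alpha^2n$ for large $n$. On the grid, the distribution function equals a known array plus $\Theta$. Lemma 4 now gives the lower bound as in A.5.

*Upper bound.* This is the factorization mechanism of Edmonds et al. (2020) in one-bit form. Take $T=\lceil\sqrt n\rceil$, and extend $Rh_w$ by one coordinate to have length $\Lambda^{d/2}$. Worker $w$ reports the sign of its inner product with a public standard Gaussian vector $g_w$, flipped with probability $1/(1+e^\alpha)$. This is $\alpha$-private.

The driver multiplies $g_w$ by the reported sign and by $(\pi\Lambda^d/2)^{1/2}\coth(\alpha/2)$. After the last coordinate is removed, the result is unbiased for $Rh_w$ and has variance proxy $K\Lambda^d/\alpha^2$. Averaging and applying $R$ gives expected maximal error
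$$O\big(\Lambda^d\sqrt{\ln n}/(\alpha\sqrt n)\big),\qquad \Lambda=O(\ln n).$$
The sampling error, by (10), and the discretization error are both $O(n^{-1/2})$. ∎
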